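# A short convergence proof for the inexact SQP alternating direction method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Bnouhachem and Rassias for their inexact alternating direction method with square quadratic proximal (SQP) regularization. Factoring a cubic turns each step of the method into a linear equation with a nonnegative slack. One estimate then yields both convergence and the ergodic $O(1/t)$ rate, with the original accuracy criterion, parameter ranges and constants. For monotone operators and a nonempty solution set, the iterates converge to a weak solution. The limit is a solution if the operators are continuous along line segments. Continuity is used implicitly in the original proof, and an example shows that it cannot simply be dropped.

## 1. Introduction

Let $\mathbb R^n_+$ and $\mathbb R^n_{++}$ denote the nonnegative and the positive orthant. For $i=1,2,3$, let $f_i:\mathbb R^{n_i}_+\to\mathbb R^{n_i}$ and $A_i\in\mathbb R^{m\times n_i}$, and let $b\in\mathbb R^m$. Put
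$$n=n_1+n_2+n_3,\qquad Z=\mathbb R^n_+\times\mathbb R^m,\qquad Z^\circ=\mathbb R^n_{++}\times\mathbb R^m .$$
In multiplier form, the structured variational inequality with three separable operators asks for $z^*\in Z$ such that
$$(y-z^*)^\top Q(z^*)\ge0,\qquad\forall y\in Z, \tag{1.1}$$
where, for $z=(u,v,w,\lambda)$,
$$Q(z)=\big(f_1(u)-A_1^\top\lambda,\ f_2(v)-A_2^\top\lambda,\ f_3(w)-A_3^\top\lambda,\ A_1u+A_2v+A_3w-b\big).$$

Alternating direction methods for problems of this kind go back to Gabay and Mercier [6]. The logarithmic-quadratic proximal (LQP) term of Auslender, Teboulle and Ben-Tiba [1] keeps the iterates positive, so that the subproblems become equations. Inexact versions of the LQP method were studied by Burachik and Svaiter [4] and by He, Liao and Yuan [7]. Bnouhachem and Rassias [3] proposed a prediction-correction method for (1.1) that uses an SQP term instead. They proved its global convergence [3, Theorem 4.2] and an ergodic rate [3, Theorem 5.3].

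Theirs is the only proof we know for this method. It converts the SQP equations, block by block, into inequalities between squared distances, and then converts those of the predictor back into inner products. Three separate computations give the contraction (Theorems 3.1–3.3), the optimality of cluster points (Lemma 4.1) and the rate (Lemmas 5.1 and 5.2).

In this paper, we keep the equations. A factorization shows that the SQP term is a linear term minus a nonnegative, nearly complementary slack (Lemma 2.2). Substituting this into the expansion of a squared distance gives one estimate (Theorem 3.1), from which both theorems follow. No computation is repeated for different blocks or for the two conclusions, and the proofs invoke no outside convergence result.

Several ingredients are known.

- The bounds on the slack are a form of the two-sided kernel condition of [2] and [10], and Lemma 2.2 is equivalent to the inequality in [3, Lemma 2.2].
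- Treating the slack as an approximate normal vector is in the spirit of Solodov and Svaiter [11].
- Testing the prediction at the new iterate and completing a square is the standard device for projection and contraction methods, where it also gives both contraction and rate; see Cai, Gu and He [5].
- Estimate (3.3) below essentially occurs in the proof of [3, Lemma 5.2], where it serves only for the rate.
- The passage to the limit uses Fejér monotonicity and Minty's argument [8].

Our contribution is the direct derivation from the factorization, together with an account of where continuity is needed.

## 2. The inexact SQP alternating direction method

For a symmetric positive semidefinite matrix $D$, write $\|x\|_D^2=x^\top Dx$. The assumptions stated in [3] are the following.

**Assumption 2.1.** Each $f_i$ is monotone on $\mathbb R^{n_i}_+$.

**Assumption 2.2.** The set $Z^*$ of solutions of (1.1) is nonempty.

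The terms of $Q$ containing the $A_i$ form a skew-symmetric linear map. Hence Assumption 2.1 makes $Q$ monotone on $Z$.

Fix $\mu,\eta\in(0,1)$, $\gamma\in(0,2)$ and $\beta>0$. Let $R_i\in\mathbb R^{n_i\times n_i}$ be positive definite and diagonal, and let $H\in\mathbb R^{m\times m}$ be symmetric positive definite. Set
$$R=\operatorname{diag}(R_1,R_2,R_3,0),\qquad G=\tfrac{1+\mu}{2}R+\operatorname{diag}\big(0,0,0,\tfrac1\beta H^{-1}\big),\qquad \sigma=\frac{1-\mu}{1+\mu}.$$
Since $(1-\sigma)\frac{1+\mu}2=\mu$, we have
$$\|x\|_G^2-\mu\|x\|_R^2\ge\sigma\|x\|_G^2,\qquad\forall x\in\mathbb R^{n+m}. \tag{2.1}$$

Let $r_1,\dots,r_n$ be the first $n$ diagonal entries of $R$. For $x,a\in Z^\circ$, the SQP term $P(x,a)\in\mathbb R^{n+m}$ has components
$$P_j(x,a)=r_j\Big[\tfrac12(x_j-a_j)+\mu\Big(a_j-\frac{a_j\sqrt{a_j}}{\sqrt{x_j}}\Big)\Big],\qquad j\le n,$$
and its last $m$ components are those of $G(x-a)$.

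**Algorithm 2.1** ([3]). Choose $z^0\in Z^\circ$, and repeat the following for $k=0,1,\dots$

*Prediction step.* Find $\tilde z^k\in Z^\circ$ and an error $\xi^k$, with last $m$ components zero, such that
$$Q(\tilde z^k)+P(\tilde z^k,z^k)=\xi^k,\qquad \|G^{-1}\xi^k\|_G^2\le\sigma\eta^2\|z^k-\tilde z^k\|_G^2. \tag{2.2}$$

*Correction step.* Compute
$$e^k=z^k-\tilde z^k,\qquad d^k=e^k+G^{-1}\xi^k,\qquad \varphi_k=(e^k)^\top Gd^k-\tfrac\mu2\|e^k\|_R^2,$$
$$\alpha_k=\varphi_k/\|d^k\|_G^2,\qquad \tau_k=\sigma\gamma\alpha_k,$$
and let $z^{k+1}\in Z^\circ$ solve
$$\tau_kQ(\tilde z^k)+P(z^{k+1},z^k)=0. \tag{2.3}$$

If $d^k=0$, then (2.2) forces $e^k=\xi^k=0$ and $Q(z^k)=0$. In that case we put $\alpha_k=1$, so that $\alpha_k\|d^k\|_G^2=\varphi_k$ always holds.

**Remark 2.1.** The last block of the equation in (2.2) reads
$$\tilde\lambda^k=\lambda^k-\beta H(A_1\tilde u^k+A_2\tilde v^k+A_3\tilde w^k-b).$$
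Inserting this into the other blocks gives system (2.1) of [3]. Our equation (2.3) is system (2.5) of [3], with the relaxation factor $\gamma$ of [3, Theorem 3.3]. The quantities $\alpha_k,\varphi_k,d^k$ are those of (2.6)–(2.8) there. The results below hold for every sequence satisfying (2.2) and (2.3), however the predictors are found.

The following lemma contains all that we need about the SQP term.

**Lemma 2.2.** *For $x,a\in Z^\circ$, the slack $s=G(x-a)-P(x,a)$ satisfies*
$$(x-y)^\top s\le\tfrac\mu2\|x-a\|_R^2,\qquad\forall y\in Z.$$

**Proof.** The last $m$ components of $s$ vanish. For $j\le n$, put $p=\sqrt{x_j}$ and $q=\sqrt{a_j}$. Then
$$s_j=\frac{\mu r_j}{2p}\,(p^3-3pq^2+2q^3)=\frac{\mu r_j}{2p}\,(p-q)^2(p+2q)\ge0 .$$
As $y_j\ge0$ and $p(p+2q)\le(p+q)^2$, we get $(x_j-y_j)s_j\le p^2s_j\le\frac{\mu r_j}2(p^2-q^2)^2$. Sum over $j$. $\square$

## 3. Basic result

The estimates of this section are algebraic and use no property of $Q$.

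**Theorem 3.1.** *For every $k\ge0$ and every $y\in Z$, Algorithm 2.1 satisfies*
$$2\varphi_k\ge\|d^k\|_G^2+\sigma(1-\eta^2)\|e^k\|_G^2,\qquad \tau_k\ge\sigma\gamma/2, \tag{3.1}$$
$$(y-\tilde z^k)^\top Q(\tilde z^k)\ge\varphi_k+(y-z^k)^\top Gd^k, \tag{3.2}$$
$$\|z^k-y\|_G^2-\|z^{k+1}-y\|_G^2\ge2\tau_k(\tilde z^k-y)^\top Q(\tilde z^k)+(2-\gamma)\tau_k\varphi_k. \tag{3.3}$$

**Proof.** Drop the index $k$, and write $z^+=z^{k+1}$, $h=z-z^+$ and $g=Q(\tilde z)$. By (2.1) and (2.2),
$$2\varphi-\|d\|_G^2=\|e\|_G^2-\mu\|e\|_R^2-\|d-e\|_G^2\ge\sigma(1-\eta^2)\|e\|_G^2 .$$
In particular $\alpha\ge\frac12$, and (3.1) follows.

Let $\tilde s$ and $s^+$ be the slacks of the pairs $(\tilde z,z)$ and $(z^+,z)$. The two steps of the method become
$$g=Gd+\tilde s,\qquad \tau g=Gh+s^+ .$$
The first equation and Lemma 2.2 give (3.2):
$$(y-\tilde z)^\top g\ge(y-\tilde z)^\top Gd-\tfrac\mu2\|e\|_R^2=\varphi+(y-z)^\top Gd .$$
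Now use, in turn, the second equation, Lemma 2.2 with (2.1), and (3.2) at the point $z^+$:
$$
\begin{aligned}
\|z-y\|_G^2-\|z^+-y\|_G^2
&=\|h\|_G^2+2(z^+-y)^\top(\tau g-s^+)\\
&\ge\sigma\|h\|_G^2+2\tau(z^+-\tilde z)^\top g+2\tau(\tilde z-y)^\top g\\
&\ge\sigma\|h\|_G^2-2\tau h^\top Gd+2\tau\varphi+2\tau(\tilde z-y)^\top g .
\end{aligned}
$$
Since $\tau=\sigma\gamma\alpha$ and $\alpha\|d\|_G^2=\varphi$, the first two terms of the last line add up to $\sigma\|h-\gamma\alpha d\|_G^2-\gamma\tau\varphi\ge-\gamma\tau\varphi$. This proves (3.3). $\square$

## 4. Convergence of the method

Let
$$W=\{z\in Z:\ (y-z)^\top Q(y)\ge0\ \ \forall y\in Z\}$$
be the set of weak (Minty) solutions of (1.1). If $Q$ is monotone, then $Z^*\subseteq W$.

**Theorem 4.1.** *Under Assumptions 2.1 and 2.2, the sequences $\{z^k\}$ and $\{\tilde z^k\}$ of Algorithm 2.1 converge to a common point $z^\infty\in W$. If the $f_i$ are continuous, or merely continuous along line segments, then $z^\infty$ solves (1.1).*

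**Proof.** For $z^*\in W$ we have $(\tilde z^k-z^*)^\top Q(\tilde z^k)\ge0$. So (3.3) and (3.1) give
$$\|z^{k+1}-z^*\|_G^2\le\|z^k-z^*\|_G^2-\tfrac12\sigma\gamma(2-\gamma)\varphi_k,\qquad\forall z^*\in W. \tag{4.1}$$
Since $W\ne\emptyset$ and $\varphi_k\ge0$, the sequence $\{z^k\}$ is bounded and $\varphi_k\to0$. By (3.1), $d^k\to0$ and $e^k\to0$.

Let $z^\infty\in Z$ be a cluster point of $\{z^k\}$, and hence of $\{\tilde z^k\}$. For each $y\in Z$, monotonicity and (3.2) give
$$(y-\tilde z^k)^\top Q(y)\ge(y-\tilde z^k)^\top Q(\tilde z^k)\ge(y-z^k)^\top Gd^k\longrightarrow0 .$$
Thus $z^\infty\in W$. By (4.1), $\|z^k-z^\infty\|_G$ is nonincreasing. It tends to zero along a subsequence, so $z^k\to z^\infty$, and also $\tilde z^k=z^k-e^k\to z^\infty$.

Finally, let $y\in Z$ and $\theta\in(0,1]$. Testing $z^\infty\in W$ at the point $z^\infty+\theta(y-z^\infty)$ gives
$$(y-z^\infty)^\top Q\big(z^\infty+\theta(y-z^\infty)\big)\ge0.$$
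If the $f_i$ are continuous along segments, letting $\theta\to0$ yields (1.1). $\square$

Inserting (3.1) into (4.1) also recovers the contraction of [3, Theorem 3.3]: the squared $G$-distance to any solution decreases by at least $\frac14\gamma(2-\gamma)(1-\eta^2)\sigma^2\|z^k-\tilde z^k\|_G^2$ at step $k$.

The next two remarks concern the hypotheses. The proofs of the theorems do not depend on them.

**Remark 4.2 (the steps can be carried out).** Fix $a=z^k$. For $j\le n$, the function $P_j(x,a)$ is continuous and strictly increasing in $x_j\in(0,\infty)$, with range $\mathbb R$. Hence $P(\cdot,a)$ has a continuous inverse $S:\mathbb R^{n+m}\to Z^\circ$, and (2.3) has a unique solution.

If $Q$ is continuous and monotone, (2.2) is solvable even with $\xi^k=0$. By Schaefer's theorem [9], a continuous map $T:\mathbb R^N\to\mathbb R^N$ has a fixed point if the solutions of $p=\theta T(p)$, $\theta\in[0,1]$, form a bounded set. Take $T=-Q\circ S$. For such a solution $p$ and $x=S(p)$, Lemma 2.2 with $y=a$, (2.1) and monotonicity give
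$$\tfrac12\|x-a\|_G^2\le(x-a)^\top P(x,a)=-\theta(x-a)^\top Q(x)\le-\theta(x-a)^\top Q(a).$$
This bounds $x$, and therefore $p=-\theta Q(x)$. If $p$ is a fixed point of $T$, then $S(p)$ is an exact predictor.

**Remark 4.3 (continuity cannot be dropped).** Continuity is not among the assumptions listed in [3], but the proof of Theorem 4.2 there passes to the limit inside the $f_i$. Some such hypothesis is necessary.

Take $n_1=2$, $n_2=n_3=m=1$, $A_i=0$, $b=0$, $f_2=f_3=0$ and $f_1(u)=(u_1,0)$. Run the method from $u^0=(1,1)$. Equation (2.3) keeps $u_2^k=1$, and every solution has $u_1=0$. So $u^k\to(0,1)$ by Theorem 4.1.

Now change one value by setting $f_1(0,1)=(-1,0)$. The operator remains monotone, since for $u\in\mathbb R^2_+$ with $u\ne(0,1)$,
$$\big(f_1(u)-f_1(0,1)\big)^\top\big(u-(0,1)\big)=(u_1+1)u_1\ge0 .$$
Points of $Z$ with $u=0$ are still solutions, so both assumptions hold. The method evaluates $Q$ only on $Z^\circ$, so the same sequence is a run for the new problem. Its limit violates (1.1), as one sees by increasing $u_1$.

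## 5. Convergence rate

The rate follows by summing the same estimate (3.3).

**Theorem 5.1.** *Let Assumption 2.1 hold. For an integer $t\ge0$, put*
$$\Upsilon_t=\sum_{k=0}^t\tau_k,\qquad \bar z_t=\frac1{\Upsilon_t}\sum_{k=0}^t\tau_k\tilde z^k .$$
*Then $\bar z_t\in Z$ and*
$$(\bar z_t-y)^\top Q(y)\le\frac{\|y-z^0\|_G^2}{2\Upsilon_t}\le\frac{(1+\mu)\,\|y-z^0\|_G^2}{(1-\mu)\,\gamma\,(t+1)},\qquad\forall y\in Z .$$

**Proof.** The point $\bar z_t$ is a convex combination of points of $Z$. Monotonicity, (3.3) and $\varphi_k\ge0$ give
$$2\tau_k(\tilde z^k-y)^\top Q(y)\le\|z^k-y\|_G^2-\|z^{k+1}-y\|_G^2 .$$
Sum over $k=0,\dots,t$ and divide by $2\Upsilon_t$, which is at least $\sigma\gamma(t+1)$ by (3.1). $\square$
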